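# Constant-factor influence maximization for small motifs under linear thresholds and an expected budget

Claude

*Autonomous unpublished manuscript*

## Abstract

*Motif-oriented influence maximization (MOIM)* asks for seeds that activate many small, strongly connected groups of users, where a group counts only if enough of its members adopt. The objective is not submodular. Its known approximation ratio $\tau\cdot(1-1/e-\varepsilon)$ contains a product $\tau$ of edge probabilities, which can be arbitrarily small.

We remove this factor under the linear threshold model when the seed budget has to hold in expectation. For motifs of at most $s$ nodes, with $s$ fixed, we give a polynomial-time algorithm with ratio $s^{-O(s)}$. It applies to every directed network, with arbitrary edge probabilities, cycles and overlapping motifs. It also finds a single seed set whose return per seed is within a constant factor of the best possible. The constants are very small and are not optimized.

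Each of the three assumptions is needed. Unless NP = RP, no constant ratio is possible with an expected budget under the independent cascade model, even for two-node motifs. The same holds under the linear threshold model if motif sizes are unbounded. With a hard budget, the problem is known to contain Densest $k$-Subgraph.

## 1 Introduction

In viral marketing, an advertiser pays a few users to adopt a product and relies on social ties to spread it. *Influence maximization (IM)* is the problem of choosing these users [1]. When each adopter is a customer, the objective is submodular. The greedy algorithm then has ratio $1-1/e-\varepsilon$ under both the linear threshold (LT) and the independent cascade (IC) model.

Some purchases are decided jointly. A couple books a trip only if both partners want to go, and three flatmates may choose a provider by vote. Zhou, Cao, Liao and Mao [2] model such customers as *motifs*: small strongly connected groups, each with an activation threshold. They obtain the ratio $\tau\cdot(1-1/e-\varepsilon)$ by reaching one member of a motif and waiting for that member to convince the others. If the threshold is $r$ and the edges have probability $p$, then $\tau=p^{r-1}$. Under LT the probabilities entering a node sum to at most one, so $\tau$ is typically tiny for well-connected users. Zhou et al. leave tighter bounds and better guarantees as future work.

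We ask whether there is a constant guarantee that does not depend on the network. Two obstacles stand in the way.

(a) With a hard budget, MOIM contains Densest $k$-Subgraph even when there is almost no diffusion. That problem becomes easy when the budget has to hold only on average, as it does for an advertiser who runs many campaigns.

(b) Diffusion creates a separate obstacle. The seeds must reach several members of a motif in the same campaign, and different motifs need different seed densities for this to happen.

We show that the second obstacle is real under IC and can be overcome under LT.

- **Linear thresholds.** For motifs of bounded size and an expected budget, MOIM has a constant-factor approximation on every network (Theorem 3). Guarantees for return per seed and for profit follow.
- **Independent cascades.** With an expected budget and two-node motifs, no polynomial-time algorithm beats $O(\tau)$ unless NP = RP (Theorem 1). The best achievable ratios in the two models thus differ by more than any constant factor.
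- **Large motifs.** The same hardness holds under LT if no bound is placed on the motif size (Theorem 1).

The main step is a rounding theorem for LT (Theorem 2). It turns a fractional seed vector into a random seed set of no larger expected cost. Simultaneously for all small groups, it preserves the fractional value of activating the whole group, up to a constant.

## 2 Related work

*Node-level influence maximization.* Kempe et al. [1] introduced the live-edge description of LT and IC. Borgs et al. [3] introduced reverse reachable sets, which are paths under LT. The models can differ in exact complexity. On in-arborescences, IM is polynomial under LT and NP-hard under IC, although the latter case has an approximation scheme [4]. Budgets that hold in expectation have been used in online IM [5] and fair IM [6].

*Group-level influence maximization.* Wang et al. [7] count edges with two active endpoints, while Zhu et al. [8] and Nguyen et al. [9] count groups that reach a threshold. Like [2], these works use sandwich approximation [10]. Their guarantees depend on the instance, the budget or the number of groups. Reductions from Densest $k$-Subgraph appear in [7, 9]. Group and motif profit have been approached through differences of submodular functions [11] and reinforcement learning [12].

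Our proofs draw on the following earlier ideas.

(a) Without diffusion, our relaxation and the use of a random threshold are essentially Charikar's method for densest subgraph [13]. Summing costs over all thresholds without a logarithmic loss is modeled on Maz'ya's strong capacitary inequality [14].

(b) The auxiliary Lemma 3 is an LT analogue, with weaker constants, of the Kozma–Nitzan inequality for undirected percolation [15, 16]. We prove the version we need directly.

(c) The hardness proof combines Feige's approach to coverage [17] with geometrically weighted scales, as used for unique coverage [18].

## 3 Problem definition

Let $G=(V,E)$ be a directed graph with $n$ nodes, no self-loops, and edge probabilities $p(u,v)$.

**Definition 1 (Motifs [2]).** A motif is a set of nodes that induces a strongly connected subgraph. We are given motifs $g_1,\dots,g_h$ with weights $w_i>0$ and thresholds $1\le r_i\le|g_i|$. Motif $g_i$ is *activated* if at least $r_i$ of its nodes are active when the cascade ends. Let $f(S)$ be the expected weight of the motifs activated by the seed set $S$.

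We write
$$\eta=\sum_i w_i,\qquad s=\max_i|g_i|,\qquad r=\max_i r_i,\qquad \beta=\max_i\binom{|g_i|}{r_i}\le 2^s .$$
The parameter $\tau$ of [2] is the smallest product of edge probabilities over the trees with $r_i-1$ edges inside a motif $g_i$. When all thresholds are 2, it is the smallest edge probability inside a motif.

**Problem Definition 1 (MOIM with an expected budget).** Given $1\le k\le n$, output a random seed set $A$, independent of the cascade, that maximizes $\mathbb E f(A)$ subject to $\mathbb E|A|\le k$. Denote the optimum by $OPT$. In particular, $OPT\ge\max_{|S|\le k}f(S)$.

**Cascade models.** Under IC, each edge is live independently with its probability. The active nodes are those reachable from the seeds along live edges.

Under LT, $\sum_u p(u,v)\le1$ for every $v$. Each node has an independent uniform threshold in $[0,1]$. It becomes active once the total weight of its active in-neighbors reaches that threshold.

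We use the live-edge form of LT. Each node $v$ independently *chooses* in-neighbor $u$ with probability $p(u,v)$, and chooses nobody with the remaining probability. The *walk* $P_v$ starts at $v$ and follows the choices. It ends at a node that chooses nobody or chooses an earlier node of the walk. As a set, $P_v$ is closed under following choices. If the last node of a path chooses $y$, we say that the path *steps into* $y$.

Write $B\to S$ if $P_u$ meets $S$ for every $u\in B$. The set activated by $S$ has the same law as $\{u:u\to S\}$ [1]. A *fresh walk* from $z$ is an independent copy of $P_z$. We need three elementary facts.

**Fact 1 (Restarting).** Given a walk up to its arrival at $z$, its remainder is distributed as a fresh walk from $z$, cut just before the first node that the original walk has already passed.

**Fact 2 (Positive correlation).** For fixed $S$, we have $\Pr[B\cup B'\to S]\ge\Pr[B\to S]\Pr[B'\to S]$. This is Harris's inequality [19], because the active set is a decreasing function of the independent thresholds.

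**Fact 3 (Independent seeds).** Suppose $A$ contains each node $z$ independently with probability $a_z$. Add a node $\star$, put $p(\star,z)=a_z$, and multiply every other probability entering $z$ by $1-a_z$. The result is an LT network. For every fixed $T\subseteq V$, the probability of $B\to T\cup\{\star\}$ in it equals $\Pr[B\to A\cup T]$ in the original network.

## 4 Complexity analysis of MOIM

**Theorem 1.** Fix an integer $J>48$. Consider instances in which all thresholds are 2 and $\tau=1/J$, in either of these settings:

1. the IC model, with motifs of two nodes;
2. the LT model, with motifs of at most $s(J)$ nodes, for a suitable constant $s(J)$.

Unless NP = RP, no polynomial-time algorithm for either setting outputs a random set $A$ with $\mathbb E|A|\le k$ and $\mathbb Ef(A)\ge48\tau\max_{|S|\le k}f(S)$.

*Proof.* We reduce from Smooth Label Cover [20]. An instance is a regular undirected graph $(\mathcal V,\mathcal E)$ with maps $\pi_{e,v}:\Sigma\to\Sigma'$ for $v\in e$. A labeling satisfies $e=vv'$ if the labels of $v$ and $v'$ have the same image. For every $\delta>0$ there are constant alphabets for which it is NP-hard to distinguish two cases:

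- YES: some labeling satisfies all edges.
- NO: no labeling satisfies more than a $\delta$ fraction of the edges.

Moreover, the instances are *smooth*: for each $v$, any two distinct labels have the same image on at most a $\delta$ fraction of the edges at $v$. Take $\delta=2^{-3J-2}$ and $k=|\mathcal V|$.

*Tests.* Create a node $(v,a)$, called a *hub*, for each $v\in\mathcal V$ and $a\in\Sigma$. Hubs have no incoming edges. Let $\nu_j$ be the law of a subset of $\Sigma'$ that contains each element independently with probability $2^{-j}$. For each $e=vv'$, each $j\in\{1,\dots,J\}$ and each $Q\subseteq\Sigma'$, define a *test* of weight $2^j\nu_j(Q)/|\mathcal E|$ with hub sets
$$H=\{(v,a):\pi_{e,v}(a)\in Q\},\qquad H'=\{(v',a):\pi_{e,v'}(a)\in Q\}.$$
The total weight is less than $2^{J+1}$.

*Motifs.* Discard the tests with $|H\cup H'|<2$. Represent each remaining test by a motif on new nodes.

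- Under IC, the motif is $\{y,y'\}$, with an edge of probability $1/J$ in each direction. Edges of probability 1 lead from $H$ to $y$ and from $H'$ to $y'$.
- Under LT, the motif has one member for each hub in $H\cup H'$. Each member has an edge of probability $1-1/J$ from its hub. The members form a directed cycle with edges of probability $1/J$.

Replace each motif by $2^{J+1}k$ disjoint copies that share its weight equally. A seed inside a motif then adds at most $1/k$ to $f$.

*YES case.* Seed the $k$ hubs of a satisfying labeling. The tests with a seed in both $H$ and $H'$ have total weight $J$. Hence $f\ge J(1-1/J)^2\ge J/4$ in both settings.

*NO case.* We claim that every seed set satisfies
$$f(S)\le10|S|/k+1.\tag{1}$$
It suffices to consider sets of hubs. Let $L(v)=\{a:(v,a)\in S\}$ and $\ell_e=|L(v)|+|L(v')|$. By regularity, $\ell_e$ has average $2|S|/k$.

The tests containing exactly one seed have weight at most $2J|S|/k$. Their motifs are activated with probability at most $1/J$, so they contribute at most $2|S|/k$.

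For the tests containing at least two seeds, we bound the contribution of each edge before dividing by $|\mathcal E|$.

- If $\ell_e\ge2^J$, it is at most $2^{J+1}\le2\ell_e$.
- If the $\ell_e$ labels have distinct images, it is at most $\sum_j2^j\min\{1,4^{-j}\ell_e^2\}\le4\ell_e$.
- Every other edge has $\ell_e<2^J$ and two labels with the same image. If they belong to different endpoints, uniformly random labels from the lists satisfy the edge with probability at least $4^{-J}$. So this occurs for at most a $4^J\delta$ fraction of the edges. Smoothness gives the same bound for two labels of one endpoint. After averaging, these edges contribute at most $2\cdot4^J\delta\cdot2^{J+1}=1$.

The first two cases contribute at most $8|S|/k$ after averaging, which proves (1).

Now run the supposed algorithm and compute $Z=f(A)-10|A|/k-1$. This can be done exactly, since each motif depends on a constant number of nodes. In the NO case, $Z\le0$ always. In the YES case, $\mathbb EZ\ge12-11=1$ and $Z\le2^{J+1}$, so $Z>0$ with probability at least $2^{-J-1}$. Thus NP = RP. □

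**Remark 1 (Hard budgets).** The reduction of [7, 9] applies to motifs. Given an undirected graph, put probability $n^{-4}$ on both directions of each edge. Make each edge a motif of weight 1 and threshold 2. In both models, $f(S)$ is then within $1/2$ of the number of edges inside $S$. By the hardness of Densest $k$-Subgraph [21], the exponential time hypothesis (for randomized algorithms) excludes every constant ratio under a hard budget.

## 5 The proposed solution

From now on the model is LT.

### 5.1 The upper and lower bounds of the objective function

For $x\in[0,1]^V$, the *mass* of a path is the sum of $x_z$ over its nodes. Let $M_u$ be the mass of $P_u$. Define
$$\phi_B(x)=\mathbb E\min\Big\{1,\ \min_{u\in B}M_u\Big\},\qquad \Phi(x)=\sum_iw_i\sum_{B\subseteq g_i,\ |B|=r_i}\phi_B(x).$$
The function $\Phi$ is concave, and $f(S)\le\Phi(\mathbf 1_S)$ by the union bound. Jensen's inequality gives the upper bound
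$$OPT\le\Phi^*:=\max\Big\{\Phi(x):x\in[0,1]^V,\ \sum_zx_z\le k\Big\}.\tag{2}$$

For a lower bound we must round $x$. A natural attempt draws $\theta$ uniformly from $(0,1]$ and seeds each $z$ with probability $\min\{1,x_z/\theta\}$. This hits every walk of mass at least $\theta$ with constant probability. However, node $z$ is then seeded with total probability $x_z\ln(e/x_z)$, because it pays for every scale of $\theta$.

Instead, each node uses the mass of its own walk to decide which scales to pay for. Let $A_\theta$ contain each node $z$ independently with probability
$$a_z(\theta)=\begin{cases}1,&x_z\ge\theta/90,\\[4pt] 90\,x_z\,\mathbb E\!\left[\dfrac{\mathbf 1\{M_z\ge\theta/2\}}{\sqrt{2\theta M_z}}\right],&x_z<\theta/90.\end{cases}\tag{3}$$
Here and below, a fraction is zero when its indicator is zero. The fraction in (3) is at most $1/\theta$, so $a_z(\theta)\le1$. Since $\int_0^{2M}(2\theta M)^{-1/2}\,d\theta=2$ for every $M>0$,
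$$\int_0^1a_z(\theta)\,d\theta\le90x_z+180x_z=270\,x_z.\tag{4}$$

**Theorem 2 (Rounding).** Take any LT network and any $x\in[0,1]^V$. Draw $\theta$ uniformly from $(0,1]$. Let $A=A_\theta$ with probability $1/270$, and $A=\emptyset$ otherwise. Then $\Pr[z\in A]\le x_z$ for every node $z$, and every set $B$ of $b\ge1$ nodes satisfies
$$\Pr[B\to A]\ \ge\ \frac{(4b)^{-4b}}{270}\,\phi_B(x).$$

The difficulty is that a walk can end by running into its own past, or merge with the walk of another member. The fresh walks in (3) see neither event. We handle this through an intermediate set. Fix $\theta$ and put
$$T_\theta=\{y:\Pr[M_y\ge\theta]\ge3/4\}.$$
Lemmas 1 and 2 show that walks of large mass tend to meet $A_\theta\cup T_\theta$. Lemma 3 then removes $T_\theta$, whose nodes we have not paid for.

**Lemma 1 (One walk).**

1. Let $F\subseteq V$ and $u\notin F$. Let $W$ be the walk $P_u$, cut just before its first node in $F$, if any. Then
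$$\Pr[W\text{ has mass at least }\theta]\le2\Pr[W\text{ meets }A_\theta\text{ or steps into a node of }T_\theta].$$
2. Every $u\in T_\theta$ satisfies $\Pr[u\to A_\theta]\ge1/4$.

*Proof.* Let $\mu$ be the mass of $W$. Let $y\in F\cup W$ be the node that $W$ steps into, and put $y=\bot$ if its last node chooses nobody. For a fixed node $v$, write $\sigma(v,t)=\Pr[M_v\le t]$, and set $\sigma(\bot,t)=1$. When $\mu\ge\theta$, call $W$ *good* if
$$\sigma(y,2\mu)\ge\tfrac1{14}\sqrt{\theta/\mu},$$
and *bad* otherwise. We first prove
$$\Pr[W\text{ is good and misses }A_\theta]\le\Pr[W\text{ meets }A_\theta].\tag{5}$$

For $z$ on $W$, let $\mu_z$ be the mass of the part of $W$ from $z$ onward, including $z$. Define
$$Y_z=\frac{28\,x_z\,\sigma(y,4\mu_z)\,\mathbf 1\{\mu_z\ge\theta/2\}}{\sqrt{\theta\mu_z}}.$$
If $W$ is good, each node with $\mu_z\ge\mu/2$ has $Y_z\ge2x_z/\mu$. These nodes form an initial part of $W$ of mass at least $\mu/2$. Hence $\sum_{z\in W}Y_z\ge1$ on every good walk.

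Condition on $W$ up to its arrival at $z$. By Fact 1, we may generate the rest of $W$ by cutting a fresh walk from $z$. Let $M'$ be the mass of this fresh walk. Given the rest of $W$ and $y$, there are two cases.

- If $y$ lies in $F$ or precedes $z$ on $W$, the fresh walk continues to $y$. From there it is an initial part of another fresh walk from $y$.
- Otherwise $M'=\mu_z$.

In both cases, $\mu_z\le M'\le5\mu_z$ holds with conditional probability at least $\sigma(y,4\mu_z)$. Therefore
$$\mathbb E[Y_z\mid W\text{ up to }z]\le28\sqrt{10}\;x_z\,\mathbb E\!\left[\frac{\mathbf 1\{M_z\ge\theta/2\}}{\sqrt{2\theta M_z}}\right].$$
Since $28\sqrt{10}<90$, this is at most $a_z(\theta)$ whenever $x_z<\theta/90$.

Let $R_z$ be the event that $W$ visits $z$ and no earlier node of $W$ is in $A_\theta$. A walk that misses $A_\theta$ contains only nodes with $x_z<\theta/90$. As $A_\theta$ is independent of $W$, the left side of (5) is at most
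$$\sum_{z:\,x_z<\theta/90}\mathbb E[\mathbf 1_{R_z}Y_z]\le\sum_z\Pr[R_z]\,a_z(\theta)=\Pr[W\text{ meets }A_\theta].$$
This proves (5).

If $W$ is bad, then $y\ne\bot$ and $\sigma(y,2\mu)<1/14$, so $y\in T_\theta$. Together with (5), this proves part 1.

For part 2, take $F=\emptyset$. For each integer $d\ge0$, let
$$D_d=\{v:\sigma(v,2^{d+1}\theta)<2^{-d/2}/14\}.$$
Suppose that $W$ is bad and $2^d\theta\le\mu<2^{d+1}\theta$. Then $y$ lies on $W$ and belongs to $D_d$. Let $v$ be the first node of $W$ in $D_d$. The walk ends by stepping into $y$, which is at or after $v$. So the fresh walk from $v$ that generates its remainder is not cut, and that fresh walk has mass at most $2^{d+1}\theta$. Given the walk up to $v$, this has probability less than $2^{-d/2}/14$. Summing over $d$ gives
$$\Pr[W\text{ is bad}]\le\frac1{14(1-2^{-1/2})}<\frac14.$$
If $u\in T_\theta$, then $W$ is good with probability at least $1/2$. By (5), it meets $A_\theta$ with probability at least $1/4$. □

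**Lemma 2 (Several walks).** If $|B|=b\ge1$, then
$$\Pr\Big[\min_{u\in B}M_u\ge2b\theta\Big]\le(2b)^b\,\Pr[B\to A_\theta\cup T_\theta].$$

*Proof.* For nonempty $C\subseteq B$, a *meeting tree* of $C$ is a set of possible choices with the following properties:

- it forms a tree directed toward a root $v$;
- it is the union of the paths from the nodes of $C$ to $v$;
- either $v\in C$, or two nodes of the tree choose $v$.

The tree *occurs* if all these choices are made. The root's own choice is not specified.

*Step 1: at most $|C|$ meeting trees of $C$ occur at once.* An occurring tree is determined by its root $v$. Let $R=\bigcap_{u\in C}P_u$. This set contains $v$ and is closed under following choices. It suffices to show that $v$ is the first node of $R$ on some $P_u$ with $u\in C$.

This is clear if $v\in C$. Otherwise, two tree nodes $y,y'$ choose $v$. The tree path through $y'$ avoids $y$. So if $y\in R$, then $y$ comes after $v$ on the corresponding walk, and $y$ is the predecessor of $v$ on a cycle of choices. The same applies to $y'$. There is at most one such predecessor, so we may assume $y\notin R$. Then no node before $v$ on a tree path through $y$ belongs to $R$.

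*Step 2: certificates.* A *certificate* for $C$ is a meeting tree $\Gamma$ together with a simple path from its root. The path avoids the other nodes of $\Gamma$, and its mass first reaches $\theta$ at its last node. Let $q(C)$ be the sum of the probabilities that the individual certificates occur.

For fixed $\Gamma$, these events are disjoint. Their union is the event that $\Gamma$ occurs and that the walk from its root, cut before the other nodes of $\Gamma$, has mass at least $\theta$. This cut walk is independent of the occurrence of $\Gamma$. When $\Gamma$ occurs, every node that the cut walk meets or steps into lies on all walks from $C$. Lemma 1(1) and Step 1 give
$$q(C)\le2\sum_\Gamma\Pr[\Gamma\text{ occurs and }C\to A_\theta\cup T_\theta]\le2|C|\Pr[C\to A_\theta\cup T_\theta].\tag{6}$$

*Step 3: finding disjoint certificates.* Suppose $M_u\ge2b\theta$ for all $u\in B$. Let $U=\bigcup_{u\in B}P_u$. Call a node of $U$ a *junction* if it belongs to $B$ or is chosen by two nodes of $U$.

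Add the walks to $U$ one at a time. Only the last new node of each walk can choose a node that is already present. So there are at most $2b$ junctions.

Cut every walk just before each junction. A walk can end only by choosing nobody or by stepping into a junction. Thus each piece starts at a junction and continues until the next choice is a junction or is absent. A node of $U$ that is not a junction is chosen by exactly one node of $U$. Hence two pieces that share a node are equal.

Each walk has at most $2b$ pieces, so it has a piece of mass at least $\theta$. Let $Q_u$ be the initial part of $P_u$ that ends with its first such piece. If $Q_u$ and $Q_{u'}$ share a node, they share its piece and agree from there on. Consequently any two of these paths are either disjoint or have the same last piece.

Partition $B$ according to the last piece of $Q_u$. For a class $C$, the paths $Q_u$ form a tree. Their parts up to their first common node form a meeting tree, and their common remainder has mass at least $\theta$. We obtain one occurring certificate for each class, and these certificates are node-disjoint.

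Node-disjoint certificates occur independently. A union bound over the partitions $\Pi$ of $B$ therefore gives
$$\Pr\Big[\min_{u\in B}M_u\ge2b\theta\Big]\le\sum_\Pi\prod_{C\in\Pi}q(C).$$
There are at most $b^b$ partitions, and $\prod_{C\in\Pi}2|C|\le2^b$. Facts 2 and 3 give
$$\prod_{C\in\Pi}\Pr[C\to A_\theta\cup T_\theta]\le\Pr[B\to A_\theta\cup T_\theta].$$
Substituting (6) completes the proof. □

**Lemma 3 (Transfer).** In any LT network, let $S,T$ be node sets with $\Pr[z\to S]\ge\delta$ for every $z\in T$, where $0<\delta\le1$. If $|B|=b\ge1$, then
$$\Pr[B\to T]\le b\,(2b/\delta)^{2b}\,\Pr[B\to S].$$

The proof is in Appendix A.

*Proof of Theorem 2.* The bound $\Pr[z\in A]\le x_z$ follows from (4).

Fix $\theta$ and form the network of Fact 3 for $A_\theta$. By Lemma 1(2), Lemma 3 applies there with $S=\{\star\}$, $T=T_\theta\cup\{\star\}$ and $\delta=1/4$. It gives
$$\Pr[B\to A_\theta\cup T_\theta]\le b(8b)^{2b}\Pr[B\to A_\theta].$$
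Combine this with Lemma 2 and integrate over $\theta$:
$$b(2b)^b(8b)^{2b}\int_0^1\Pr[B\to A_\theta]\,d\theta\ \ge\ \int_0^1\Pr\Big[\min_{u\in B}M_u\ge2b\theta\Big]d\theta\ \ge\ \frac{\phi_B(x)}{2b}.$$
Since $2b^2\le(2b)^b$, we have $2b^2(2b)^b(8b)^{2b}\le(4b)^{4b}$. The theorem follows. □

### 5.2 The proposed algorithm

Algorithm 1 maximizes $\Phi$ and applies Theorem 2. The expectation in (3) need not be computed, because one independent walk per node produces exactly the required distribution. We count arithmetic operations and uniform random draws at unit cost.

---

**Algorithm 1:** ScaleRounding$(G,k)$.

1. Compute $x$ by stochastic supergradient ascent on the program (2).
2. With probability $269/270$, return $\emptyset$.
3. Draw $\theta$ uniformly from $(0,1]$, and let $A=\{z:x_z\ge\theta/90\}$.
4. For each other node $z$, independently sample a walk from $z$ and compute its mass $M$. If $M\ge\theta/2$, add $z$ to $A$ with probability $90x_z/\sqrt{2\theta M}$.
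5. Return $A$.

---

**Theorem 3 (Approximation ratio).** Consider LT networks with motifs of at most $s$ nodes, where $s$ is fixed. Put
$$c=\frac{(4r)^{-4r}}{540\,\beta}\ \ge\ \frac{(4s)^{-4s}}{540\cdot2^s}.$$

1. *Expected budget.* Algorithm 1 runs in polynomial time and satisfies $\mathbb E|A|\le k$ and $\mathbb Ef(A)\ge c\cdot OPT$.
2. *Return per seed.* Let $\rho(S)=f(S)/\max\{|S|,k\}$. In polynomial time and with probability at least $1-1/n$, one can find a set $S$ with $\rho(S)\ge(c/8)\max_{S'}\rho(S')$. For $k=1$, this approximates the best return per seed.
3. *Profit.* Let the nodes have costs $d_z\ge0$, and write $d(S)=\sum_{z\in S}d_z$. In time polynomial in the input size and $1/\varepsilon$, one can sample a set $A$ such that every $S$ satisfies
$$\mathbb E[f(A)-d(A)]\ge c\,f(S)-d(S)-\varepsilon\eta.$$

*Proof.* We use the standard guarantee for projected stochastic supergradient ascent [22]. Suppose that a concave function on a compact convex set of diameter at most $D$ has unbiased supergradients of norm at most $L$. Then the average of $N$ iterates has expected suboptimality at most $DL/\sqrt N$.

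Let $\Lambda=\sum_iw_i\binom{|g_i|}{r_i}\le\beta\eta$. Sample a pair $(i,B)$ from the sum defining $\Phi$ with probability $w_i/\Lambda$, and sample the choices of the nodes. If $\min_{u\in B}M_u<1$, return $\Lambda\mathbf 1_{P_u}$ for a minimizing $u$. Otherwise return zero. This is an unbiased supergradient of $\Phi$ with norm at most $\Lambda\sqrt n$. Also $D\le\sqrt n$.

The probability that $g_i$ is activated is at least the average of $\Pr[B\to A]$ over its $r_i$-element subsets $B$. Theorem 2 therefore gives
$$\mathbb E[f(A)\mid x]\ge2c\,\Phi(x),\qquad\Pr[z\in A\mid x]\le x_z.\tag{7}$$

*Part 1.* Putting mass $1/r$ on each of $r_i$ members of a heaviest motif $g_i$ shows that $\Phi^*\ge\eta/(hr)$. Hence $N=(2r\beta hn)^2$ steps give $\mathbb E\Phi(x)\ge\Phi^*/2$. The claim follows from (2) and (7).

*Part 2.* Let $\rho^*=\max_S\rho(S)$. Playing a set $S$ with probability $k/\max\{|S|,k\}$, and the empty set otherwise, shows that $OPT\ge k\rho^*$. Taking $S=V$ shows that $\rho^*\ge\eta/n$. For the output $A$ of Algorithm 1, put
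$$Z=f(A)-\tfrac c4\rho^*\max\{|A|,k\}.$$
Part 1 gives $\mathbb EZ\ge ck\rho^*/2$, and always $Z\le\eta\le n\rho^*$. So $\rho(A)\ge c\rho^*/4$ with probability at least $c/(2n)$.

Repeat the algorithm $O(n\log n/c)$ times. Estimate $f$ for each output within $c\eta/(16n)$, using polynomially many simulations and Hoeffding's inequality. With probability at least $1-1/n$, the output with the largest estimated $\rho$ has $\rho\ge c\rho^*/8$.

*Part 3.* Fix $x_z=0$ whenever $d_z>\eta$. Every set containing such a node has $cf(S)-d(S)<0$, so nothing is lost. Maximize the concave function $c\Phi(x)-\sum_zd_zx_z$ over the remaining cube. Its stochastic supergradients have norm at most $2\beta\eta\sqrt n$. Thus $\lceil(2\beta n/\varepsilon)^2\rceil$ steps give expected error at most $\varepsilon\eta$. Round the result and apply (7). □

**Remark 2.** Section 5 never uses the connectivity of the motifs. Theorem 3 therefore also holds under LT for arbitrary groups of bounded size [8, 9] and for the pair objective of [7].

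## 6 Conclusion

Under the linear threshold model, MOIM with motifs of bounded size and an expected budget has a constant-factor approximation on every network. Under independent cascades, a loss proportional to $\tau$ remains necessary unless NP = RP. The difference comes from the reverse walks of LT: a node can learn from one walk of its own at which seed densities it is useful.

The result is theoretical, and we report no experiments. The stated constant is about $10^{-10}$ for pairs, and the running time is polynomial rather than near-linear. A single draw can also use far more than $k$ seeds. Theorem 1 shows that the ratio must tend to zero as motifs grow, unless NP = RP. It remains open whether $s^{-O(s)}$ can be improved to $1/\mathrm{poly}(s)$.

## A Proof of Lemma 3

Write $\psi(z)=\Pr[z\to S]$. We may assume $S\subseteq T$. Throughout this appendix, a walk is stopped when it meets $S$, and it is then called *successful*.

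**One walk.** We first show that
$$\Pr[u\to T]\le4\delta^{-2}\psi(u).\tag{8}$$

Let $X_0=u,X_1,\dots$ be the walk from $u$. Given $X_0,\dots,X_t$, define two probabilities for a fresh walk from $X_t$:

- $K_t$ is the probability that it avoids $X_0,\dots,X_{t-1}$;
- $N_t$ is the probability that it avoids these nodes and succeeds.

Let $t^*$ be the first $t$ with $N_t\ge(\delta/2)K_t$, and put $t^*=\infty$ if there is none. Let $\mathcal G$ be the event that $t^*$ is finite and the walk does not end by stepping into $X_0,\dots,X_{t^*-1}$. Fact 1, applied at time $t^*$, gives
$$\Pr[\mathcal G]=\mathbb E[K_{t^*};\,t^*<\infty]\le\frac2\delta\,\mathbb E[N_{t^*};\,t^*<\infty]\le\frac2\delta\,\psi(u).\tag{9}$$

Now condition on a prefix $X_0,\dots,X_\ell$ whose first node in $T$ is $X_\ell$. The index set $I=\{t\le\ell:t<t^*\}$ is determined by this prefix. Let $Y$ be the fresh walk from $X_\ell$ that generates the remainder of the walk. For $t\in I$, let $q_t$ be the probability that $Y$ reaches $X_t$ without first visiting any of $X_0,\dots,X_{t-1}$.

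Let $\mathcal D_t$ be the event that $t$ is the smallest index for which $Y$ visits $X_t$. After reaching $X_t$, the remainder of $Y$ is an initial part of a fresh walk from $X_t$. Therefore
$$\Pr[\mathcal D_t]\ge q_tK_t,\qquad\Pr[\mathcal D_t\text{ and }Y\text{ succeeds}]\le q_tN_t.$$
The events $\mathcal D_t$ are disjoint, and $N_t\le(\delta/2)K_t$ for $t\in I$. Hence
$$\Pr[Y\text{ succeeds and visits some }X_t\text{ with }t\in I]\le\frac\delta2\sum_{t\in I}q_tK_t\le\frac\delta2.$$

Since $X_\ell\in T$, the walk $Y$ succeeds with probability at least $\delta$. So with probability at least $\delta/2$, it avoids every $X_t$ with $t\in I$. In that case $\ell\notin I$, so $t^*\le\ell$ and $\mathcal G$ occurs. Thus $\Pr[\mathcal G]\ge(\delta/2)\Pr[u\to T]$. Together with (9), this proves (8).

**Several walks.** Put $\gamma=\delta/b$ and $L=4/\gamma^2$. We prove the following by induction on $j\le b$. In every LT network in which $\psi\ge j\gamma$ on $T$, every nonempty set $C$ of at most $j$ nodes satisfies
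$$\Pr[C\to T]\le jL^j\Pr[C\to S].\tag{10}$$
The case $j=b$ is the lemma. The case $j=1$ is (8) with $\gamma$ in place of $\delta$.

For $j\ge2$, let $T'=\{z:\psi(z)\ge\gamma\}$, so that $S\subseteq T\subseteq T'$. Follow each walk from $C$ until it first arrives in $T'$. This reveals only choices of nodes outside $T'$. The event $C\to T$ requires all the walks to arrive. There are two ways in which they can do so.

*The arrival nodes are distinct.* Then the revealed paths are node-disjoint. Summing over disjoint paths, and then using (8) and Fact 2, bounds the probability of this case by
$$\prod_{u\in C}\Pr[u\to T']\le L^j\prod_{u\in C}\psi(u)\le L^j\Pr[C\to S].$$

*The arrival nodes form a set $C'$ with $|C'|<|C|$.* Condition on the revealed choices. The unrevealed choices remain independent with their original laws. So we have a new LT network, in which the revealed nodes choose deterministically. Let $\psi'$ denote the probability of success in it.

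In the original network, a walk that leaves $T'$ succeeds afterward with probability less than $\gamma$, by Fact 1. Successful paths inside $T'$ have the same probability in both networks. Hence, for $z\in T$,
$$\psi'(z)\ge\psi(z)-\gamma\ge(j-1)\gamma.$$
No node with a revealed choice belongs to $T$. Under the conditioning, $C\to T$ is therefore equivalent to $C'\to T$, and $C\to S$ is equivalent to $C'\to S$. Apply the induction hypothesis to $C'$ in the new network, and average over the revealed choices. This case contributes at most $(j-1)L^{j-1}\Pr[C\to S]$ to $\Pr[C\to T]$.

Adding the two cases proves (10). □
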